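# The Worst-Case Error Exponent of the Information Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

The information bottleneck (IB) and the Chernoff bottleneck both choose an encoder of $X$ subject to $I(U;X)\le R$. The first maximizes the information about a binary hypothesis $Y$. The second maximizes the error exponent for testing $Y$ from many separately encoded samples. We determine how much of the optimal exponent an IB encoder can lose. For equal priors, it keeps at least the fraction $\frac12\log 2\approx0.347$, for every source and rate, and this constant is sharp. We find the sharp constant for every prior $\pi$. It is asymptotic to $1/\log(1/\pi)$ as $\pi\to0$, and it is also the worst-case fraction of the IB objective kept by the Chernoff bottleneck. A large rate does not remove the loss: for every prior and every $R\ge22$ nats, the worst-case fraction of the exponent is exactly $2/3$. At large rates the loss is governed by the asymmetry of the source, and it vanishes uniformly over sources with Chernoff parameter $1/2$.

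**Keywords:** Information bottleneck; Chernoff information; error exponent; approximation ratio; Z-channel

## 1 Introduction

The information bottleneck [1, 2] compresses an observation $X$ into a representation $U$ by maximizing $I(U;Y)$ subject to $I(U;X)\le R$. If $Y$ is binary and is to be decided from many separately encoded samples, the relevant quantity is instead the Chernoff information $\mathcal C(K)$ of the encoder $K$. Tang and Han [3] studied its maximum $C(R)$ under the same constraint, and Baldan and Dahleh [4] had considered a capacity constraint. Tang and Han showed that an IB encoder $K_{\rm IB}$ that is not Chernoff-optimal is overtaken as the number of samples grows. In their experiment, $\mathcal C(K_{\rm IB})/C(R)\approx0.76$.

That comparison does not say how small the ratio can be. The question has a direct meaning, because the reciprocal of the ratio is the factor by which the IB multiplies the number of samples needed for a vanishing error.

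Known inequalities give a partial answer. For equal priors, the Bhattacharyya coefficient $Z$ satisfies $Z^2\le H(Y|U)/\log2\le Z$ [5, 6] and $-\log Z\le\mathcal C\le-2\log Z$, so the ratio is at least $1/4$. For general priors, Pensia, Jog and Loh [7] compare mutual information with a Hellinger-type divergence up to constant factors. Reverse data processing inequalities [8, 9] bound what the best quantizer for a given divergence retains of that same divergence. These results give neither the sharp ratio nor its dependence on the rate.

We prove the following.

(i) *The sharp constant.* For every prior we find the infimum of $\mathcal C(K_{\rm IB})/C(R)$ over all sources and rates (Theorem 3.6). It equals $\frac12\log2$ for equal priors and is asymptotic to $1/\log(1/\pi)$ for a small prior $\pi$ (Corollary 3.7).

(ii) *The reverse comparison.* The same constant is the worst-case fraction of the IB objective achieved by a Chernoff-optimal encoder (Theorem 3.6).

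(iii) *Large rates.* For every prior and every $R\ge22$, the worst-case ratio is exactly $2/3$ (Corollary 4.6). For a source with Chernoff parameter $s$, the guarantee improves to $2/(2+|1-2s|)$, up to a term exponentially small in $R$, and this is also sharp (Theorem 4.4, Example 4.5).

Section 2 fixes the notation. Section 3 proves (i) and (ii), Section 4 proves (iii), and Section 5 concludes. The lemmas are proved in the appendices.

## 2 Problem Setup

We use the model of [3]. Logarithms are natural, $h$ is the binary entropy, and $\mathrm D(m\|m')$ is the binary relative entropy. A *source* is a pair $(X,Y)$ with $X$ finite, $Y\in\{0,1\}$, and distinct, strictly positive laws $P_{X|0},P_{X|1}$. Its *prior* is $\pi=P_Y(1)\in(0,1)$, and $\bar\pi=1-\pi$.

An encoder $K=K_{U|X}$ has a finite output alphabet of any size. Outputs of probability zero are discarded. Put
$$B(K,s)=\sum_uP_{U|0}(u)^sP_{U|1}(u)^{1-s},\qquad \mathcal C(K)=-\log\min_{0\le s\le1}B(K,s).$$
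The function $\log B(K,\cdot)$ is convex and vanishes at $0$ and $1$. For the identity encoder we write $B_X$ and $C_X$, and call the minimizer $s_X\in(0,1)$ the *Chernoff parameter*. Hölder's inequality gives $B(K,s)\ge B_X(s)$.

For $R>0$, let
$$J(R)=\max_{I_K(U;X)\le R}I_K(U;Y),\qquad C(R)=\max_{I_K(U;X)\le R}\mathcal C(K).$$
Both maxima are attained and positive [2, 3], and $K_{\rm IB}$, $K_{\rm CB}$ denote arbitrary maximizers. The curve $J$ is concave. It first reaches $I(X;Y)$ at $R=H(V)$, where $V$ is the minimal sufficient statistic of $X$ for $Y$ [3, Section 3].

**Problem 1.** Determine
$$\gamma_\pi(R)=\inf\frac{\mathcal C(K_{\rm IB})}{C(R)},\qquad \tilde\gamma_\pi(R)=\inf\frac{I_{K_{\rm CB}}(U;Y)}{J(R)},$$
where the infima run over all sources with prior $\pi$ and all maximizers.

The constructions in Theorem 3.6 and Example 4.5 work for every choice of maximizer, so tie-breaking does not affect the results.

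Write $\xi(x)=P_{Y|X}(1|x)$ and $m_u=P_{Y|U}(1|u)$. For a posterior $m\in(0,1)$, put $r_0=(1-m)/\bar\pi$ and $r_1=m/\pi$, so that $\min(r_0,r_1)\le1\le\max(r_0,r_1)$. Define
$$d(m)=\mathrm D(m\|\pi),\qquad g_s(m)=sr_0+(1-s)r_1-r_0^sr_1^{1-s},\qquad \chi(m)=\max_{0\le s\le1}g_s(m).$$
Then
$$I_K(U;Y)=\mathbb E\,d(m_U),\qquad 1-B(K,s)=\mathbb E\,g_s(m_U),\qquad 1-e^{-\mathcal C(K)}\le\mathbb E\,\chi(m_U).\tag{1}$$
Explicitly, $\chi=r_0-\mu+\mu\log(\mu/r_0)$ with $\mu=(r_1-r_0)/\log(r_1/r_0)$. Both $d$ and $\chi$ are convex, and both are $O((m-\pi)^2)$ by Fact A.2. They extend continuously to $[0,1]$, with $\chi(0)=1/\bar\pi$ and $\chi(1)=1/\pi$.

## 3 The Worst Case over All Rates

In this section we label the hypotheses so that $\pi\le\frac12$, and put $\lambda=\log(\bar\pi/\pi)\ge0$. The constant we are looking for will be
$$\gamma^*(\pi)=q\,\kappa,\qquad\text{where}\quad q=\bar\pi\log\frac1{\bar\pi}=\frac{d(0)}{\chi(0)},\qquad \kappa=\inf_{m\ne\pi}\frac{\chi(m)}{d(m)}.\tag{2}$$

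### 3.1 The Lower Bound

For $\tau\in\mathbb R$ and $m=e^\tau/(1+e^\tau)$, define
$$\eta(\tau)=\frac{h(m)}m,\qquad \sigma(\tau)=-\eta'(\tau)=e^{-\tau}\log(1+e^\tau).$$
Thus $H(Y)=\pi\eta(-\lambda)$ and $q=\pi\sigma(-\lambda)$. The Z-channel $P_{U|0}=(1-e^{-c},e^{-c})$, $P_{U|1}=(0,1)$ has Chernoff information $c$ and mutual information
$$I_Z(c)=H(Y)-\pi\eta(c-\lambda)=\pi\int_0^c\sigma(t-\lambda)\,dt.$$
The first lemma says that no channel with this exponent carries less information.

**Lemma 3.1 (The Z-channel is extremal).** *Every encoder satisfies $I_K(U;Y)\ge I_Z(\mathcal C(K))$.*

*Proof.* Appendix B.2. ∎

Let $\omega=1-\frac1{2\log2}=0.2786\ldots$ and
$$S(I)=\frac12\log\frac{H(Y)}{H(Y)-I}+\omega I.$$

**Lemma 3.2 (Information forces an exponent).** *We have $\kappa\le1/(4\pi\bar\pi)$, and every encoder satisfies*
$$\text{(i)}\ \ 1-e^{-\mathcal C(K)}\ge\kappa\,I_K(U;Y),\qquad\text{(ii)}\ \ \mathcal C(K)\ge S\big(I_K(U;Y)\big).$$

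*Proof.* Appendix B.3. ∎

Bound (i) suits weak channels and bound (ii) suits strong ones. Together they cover all cases.

**Lemma 3.3.** *For every $c>0$, either $\kappa I_Z(c)\ge1-e^{-q\kappa c}$ or $S(I_Z(c))\ge q\kappa c$.*

*Proof.* Appendix B.4. ∎

**Theorem 3.4 (Comparison of the two objectives).** *For any two encoders $K$ and $K'$:*

*(i) if $I_K(U;Y)\ge I_{K'}(U;Y)$, then $\mathcal C(K)\ge\gamma^*(\pi)\,\mathcal C(K')$;*

*(ii) if $\mathcal C(K)\ge\mathcal C(K')$, then $I_K(U;Y)\ge\gamma^*(\pi)\,I_{K'}(U;Y)$.*

*Proof.* (i) Let $c=\mathcal C(K')>0$. Lemma 3.1 gives $I_K(U;Y)\ge I_{K'}(U;Y)\ge I_Z(c)$. By Lemma 3.2, both $1-e^{-\mathcal C(K)}\ge\kappa I_Z(c)$ and $\mathcal C(K)\ge S(I_Z(c))$. Either alternative of Lemma 3.3 now gives $\mathcal C(K)\ge q\kappa c$.

(ii) Since $e^\tau\sigma(\tau)$ is increasing, $I_Z(c)\ge q(1-e^{-c})$. Lemmas 3.1 and 3.2(i) give
$$I_K(U;Y)\ge q\big(1-e^{-\mathcal C(K)}\big)\ge q\big(1-e^{-\mathcal C(K')}\big)\ge q\kappa\,I_{K'}(U;Y).\qquad∎$$

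### 3.2 Sharpness

We need one source that offers both extremal channels at nearly the same rate. Fix $z_1,z_2\in(0,1)\setminus\{\pi\}$ and $b_1,b_2>0$. For large $N$, let $X\in\{0,1,2\}$ have
$$P_X(i)=p_i=e^{-Nb_i},\qquad \xi(i)=z_i,\qquad i=1,2.\tag{3}$$
The prior $\pi$ determines $\xi(0)$, which tends to $\pi$ as $N\to\infty$.

**Lemma 3.5 (Rare symbols).** *Let $G\ge0$ be convex and continuous on $[0,1]$, with $G(m)=O((m-\pi)^2)$. As $N\to\infty$, uniformly over all encoders of the source (3),*
$$N\,\mathbb E\,G(m_U)\le\Big(\max_{i=1,2}\frac{G(z_i)}{b_i}+o(1)\Big)I_K(U;X).$$

*Proof.* Appendix B.5. ∎

**Theorem 3.6 (The sharp constant).** *For every $R>0$, both $\gamma_\pi(R)$ and $\tilde\gamma_\pi(R)$ are at least $\gamma^*(\pi)$. Both tend to $\gamma^*(\pi)$ as $R\to0$.*

*Proof.* The lower bounds follow from Theorem 3.4. For the upper bounds we use the source (3). Below, $o(1)$ refers to the limit $R\to0$ followed by $N\to\infty$.

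Consider the binary encoder that raises an alarm with probability $\theta$ if $X=i$, and never otherwise. As $\theta\to0$, its rate is asymptotic to $\theta p_iNb_i$. By (1), it has $I_K(U;Y)\ge\theta p_id(z_i)$ and $1-e^{-\mathcal C(K)}\ge\theta p_i\chi(z_i)$. Hence, for $i=1,2$,
$$\frac NRJ(R)\ge\frac{d(z_i)}{b_i}-o(1),\qquad \frac NR\big(1-e^{-C(R)}\big)\ge\frac{\chi(z_i)}{b_i}-o(1).\tag{4}$$

*The IB encoder.* Fix $\delta>0$, and take $b_1=d(z_1)$ and $b_2=(1+\delta)d(z_2)$. Let $G=d+\zeta\chi$, with $\zeta>0$ so small that $G(z_2)\le b_2$. For $K_{\rm IB}$, Lemma 3.5 gives
$$\frac NR\big(J(R)+\zeta\,\mathbb E\,\chi(m_U)\big)\le1+\zeta\frac{\chi(z_1)}{d(z_1)}+o(1).$$
Subtract the first bound of (4) with $i=1$. By (1), this yields $\frac NR\mathcal C(K_{\rm IB})\le\chi(z_1)/d(z_1)+o(1)$. The second bound of (4) with $i=2$ then gives
$$\limsup_{R\to0}\gamma_\pi(R)\le(1+\delta)\,\frac{\chi(z_1)}{d(z_1)}\cdot\frac{d(z_2)}{\chi(z_2)}.\tag{5}$$

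*The Chernoff encoder.* Take instead $b_1=(1+\delta)\chi(z_1)$, $b_2=\chi(z_2)$ and $G=\chi+\zeta d$, with $G(z_1)\le b_1$. By (1) and (4), $K_{\rm CB}$ has $\frac NR\mathbb E\,\chi(m_U)\ge1-o(1)$. Lemma 3.5 therefore gives $\frac NRI_{K_{\rm CB}}(U;Y)\le d(z_2)/\chi(z_2)+o(1)$. By the first bound of (4) with $i=1$, (5) holds for $\tilde\gamma_\pi$ too.

Finally, let $\delta\to0$ and $z_2\to0$ in (5), and take the infimum over $z_1$. ∎

**Corollary 3.7.** *We have $\gamma^*(\frac12)=\frac12\log2$, and $\gamma^*(\pi)\sim1/\log(1/\pi)$ as $\pi\to0$.*

*Proof.* Appendix B.6. ∎

For equal priors, the IB thus needs asymptotically at most $2/\log2\approx2.89$ times as many samples as the best encoder of the same rate.

## 4 Does a Large Rate Close the Gap?

In this section the prior is arbitrary. If $R\ge H(V)$, the output of $K_{\rm IB}$ is sufficient for $Y$, so $\mathcal C(K_{\rm IB})=C_X$. For smaller rates we use the optimality conditions of the IB.

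In the next lemma, part (i) is the self-consistent equation of [1]. Part (ii) is the cluster-splitting condition of deterministic annealing [10], which Wu and Fischer [11] expressed for the IB through maximal correlation. We include short proofs for exact optimizers.

**Lemma 4.1 (Optimality conditions).** *Let $0<R<H(V)$. There is $\beta\in(0,\infty)$ with*
$$J(R')\le J(R)+(R'-R)/\beta\qquad\text{for all }R'\ge0.\tag{6}$$
*Every $K_{\rm IB}$ has rate $R$ and minimizes $\mathcal L(K)=I_K(U;X)+\beta I_K(X;Y|U)$ over all encoders. Moreover:*

*(i) for each $x$, $K_{\rm IB}(u|x)$ is proportional to $P_U(u)\,e^{-\beta \mathrm D(\xi(x)\|m_u)}$;*

*(ii) for each output $u$, the laws $Q=P_{X|U=u}$ and $Q_y=P_{X|U=u,Y=y}$ satisfy*
$$\sum_x\frac{(Q_1(x)-Q_0(x))^2}{Q(x)}\le\varepsilon_u:=\frac1{\beta\,m_u(1-m_u)}.$$

*Proof.* Appendix B.7. ∎

By (ii), an output can merge very different likelihood ratios only if its posterior is within $O(1/\beta)$ of $0$ or $1$. We next show that a large rate forces $\beta$ to be large on the scale set by the source.

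**Lemma 4.2 (Size of the multiplier).** *Let $10\le R<H(V)$, $b=\beta\pi\bar\pi$ and $Z=B_X(\frac12)$. Then*
$$b\,\min\{Z^2,\,1-Z^2\}\ge e^{2R-10}.$$

*Proof.* Appendix B.8. ∎

**Lemma 4.3.** *Let $22\le R<H(V)$, and suppose $\alpha=1-s_X\ge\frac12$. Put $\varepsilon=e^{-(2R-10)/7}<\frac1{125}$ and $v=\min\{C_X,1\}$. For $\frac13\le a\le\min\{\alpha,\frac34\}$,*
$$B(K_{\rm IB},1-a)\le e^{-aC_X/\alpha}+8\varepsilon v\max\big\{e^{-aC_X/\alpha},\ e^{-2(1-a)C_X}\big\}.$$

*Proof.* Appendix B.9. ∎

**Theorem 4.4 (Guarantee at large rates).** *For every source and every $R\ge22$,*
$$\mathcal C(K_{\rm IB})\ge\frac23\,C_X\qquad\text{and}\qquad \mathcal C(K_{\rm IB})\ge\frac{2\,C_X}{2+|1-2s_X|}-8e^{-(2R-10)/7}\min\{C_X,1\}.$$

*Proof.* We may assume $R<H(V)$ and, after relabeling the hypotheses, $\alpha\ge\frac12$.

For the first bound, apply Lemma 4.3 with $a=\alpha\theta$, where $\theta=\frac23+\frac v{12C_X}\le\frac34$. Since $1-a\ge1-\theta$,
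$$B(K_{\rm IB},1-a)\le e^{-2C_X/3}\big(e^{-v/12}+8\varepsilon v\,e^{v/6}\big).$$
The last factor is at most $1$, because $e^{-v/12}\le1-\frac v{13}$ and $8\varepsilon e^{1/6}<\frac8{125}\cdot\frac65<\frac1{13}$.

For the second bound, take $a=2\alpha/(1+2\alpha)$. Then $a/\alpha=2(1-a)=2/(2+|1-2s_X|)$, and it remains to use $\log(1+8\varepsilon v)\le8\varepsilon v$. ∎

The following source shows that both leading constants are sharp. The IB spends its rate on distinguishing $n$ common symbols, which adds almost nothing to the exponent. It fails to distinguish two other symbols, $*$ and $\top$, whose posteriors are both close to $1$ but whose likelihood ratios are very different.

**Example 4.5.** Fix $\pi$, $R>H(Y)$ and $t\in(0,1]$, and choose $n$ with $H(Y)+\bar\pi\log n>R$. For large $N$, consider the source

| $x$ | $i=1,\dots,n$ | $*$ | $\top$ |
|---|---|---|---|
| $P_{X\mid0}(x)$ | equal shares of the remainder | $N^{-3}e^{-(1+t)N}$ | $e^{-N^2}$ |
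| $P_{X\mid1}(x)$ | $i\,e^{-N}$ | $e^{-tN}$ | the remainder |

As $N\to\infty$, we have $|1-2s_X|\to t$ and, for every choice of $K_{\rm IB}$,
$$\limsup_{N\to\infty}\frac{\mathcal C(K_{\rm IB})}{C(R)}\le\frac2{2+t}.$$

*Proof.* Appendix B.10. ∎

**Corollary 4.6 (The worst case is exactly 2/3).** *For every prior, $\gamma_\pi(R)\le\frac23$ for all $R>H(Y)$, and $\gamma_\pi(R)=\frac23$ for all $R\ge22$.*

*Proof.* Use Example 4.5 with $t=1$, Theorem 4.4, and $C(R)\le C_X$. ∎

## 5 Conclusion

For a fixed prior, each bottleneck approximates the other within the factor $\gamma^*(\pi)$ of (2), and no larger factor is valid (Theorem 3.6). This worst case occurs at small rates. At large rates the IB can still lose a third of the exponent, but never more, whatever the prior (Corollary 4.6). In that regime a substantial loss requires a source whose Chernoff parameter is far from $\frac12$ (Theorem 4.4).

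We have not determined $\gamma_\pi(R)$ at intermediate rates. The threshold $22$ comes from crude estimates, and the smallest rate beyond which $\gamma_\pi(R)=\frac23$ remains open.

## Appendix A: Standard Facts

**Fact A.1 (Sion [12]).** Let $f$ be continuous on $[0,1]\times(0,1)$, quasi-concave in its first variable and quasi-convex in its second. Then $\max_s\inf_mf(s,m)=\inf_m\max_sf(s,m)$.

**Fact A.2.** For $m,m'\in(0,1)$,
$$(\sqrt m-\sqrt{m'})^2\le \mathrm D(m\|m')\le\frac{(m-m')^2}{m'(1-m')}.$$
For $x,y>0$ and $s\in[0,1]$, we have $sx+(1-s)y-x^sy^{1-s}\le(\sqrt x-\sqrt y)^2$. Indeed, the left side is nonnegative and concave in $s$, so it is at most twice its value at $s=\frac12$.

**Fact A.3.** An integer random variable with mean absolute value at most $\nu$ has entropy at most $\log2+1+\log(1+\nu)$. This follows by separating the sign and comparing with a geometric law.

## Appendix B: Proofs

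### B.1 Auxiliary Estimates

With $m=e^\tau/(1+e^\tau)$, put
$$\vartheta(\tau)=-(\log\eta)'(\tau)=\frac{\sigma(\tau)}{\eta(\tau)}=\frac{-(1-m)\log(1-m)}{h(m)}.$$
Note that $\vartheta(-\tau)=1-\vartheta(\tau)$ and $\vartheta(-\infty)=0$.

**(a)** *The derivative $\vartheta'$ is positive, even and decreasing in $|\tau|$.* Differentiating $\log\frac\vartheta{1-\vartheta}$ gives
$$\vartheta'=\vartheta(1-\vartheta)\int_0^1\big(m^y+(1-m)^y-1\big)\,dy.$$
The integral is positive, concave in $m$ and symmetric about $\frac12$. Hence both it and $\vartheta(1-\vartheta)$ are even and decrease in $|\tau|$.

**(b)** *The function $k=-(1/\vartheta)'$ is decreasing on $(-\infty,0]$, with $k(0)=1-2\omega$ and $\int_{-1}^0k>\frac12$.* Direct differentiation gives
$$k=1+\frac{\eta\sigma'}{\sigma^2}=1-h(m)\int_0^1y(1-m)^{-y}\,dy.$$
Both factors of the last product increase for $m\le\frac12$. Also $k(0)=1/\log2-1$, and $\int_{-1}^0k=1/\vartheta(-1)-2=0.542\ldots$

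**(c)** *For $t\ge0$ and $h_t=h(1/(1+e^t))$,*
$$\frac{\sinh t}t\ge\frac1{2h_t}+\omega.\tag{7}$$
Equivalently, $h_t-t/(2\sinh t-2\omega t)\ge0$. This difference tends to $0$ as $t\to0$ and as $t\to\infty$. Since $h_t'=-t/(2+2\cosh t)$, its derivative has the sign of
$$(t\cosh t-\sinh t)(1+\cosh t)-t(\sinh t-\omega t)^2=\sum_{j\ge3,\ j\text{ odd}}c_j\frac{t^j}{j!}.$$
Here $c_3=12\omega-6\omega^2-2>0$, and $c_j=(j-1)(1+2\omega j)-2^{j-1}<0$ for $j\ge5$. The series divided by $t^3$ is therefore decreasing. So the difference first increases and then decreases, which proves (7).

### B.2 Proof of Lemma 3.1

Let $L=\log(P_{U|1}(U)/P_{U|0}(U))$, and let $\mathbb E_1$ denote expectation given $Y=1$. Then $H(Y|U)=\pi\,\mathbb E_1\eta(L-\lambda)$ and $B(K,s)=\mathbb E_1e^{-sL}$.

By B.1(a), $\log\eta$ is concave. Bound it by its tangent at $t-\lambda$, whose slope is $-s_t$ with $s_t=\vartheta(t-\lambda)$. For every real $t$, this gives
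$$\log\frac{H(Y|U)}\pi\le\Phi(t)+\log B(K,s_t),\qquad \Phi(t)=\log\eta(t-\lambda)+ts_t.\tag{8}$$
Bounds of this form go back to Hellman and Raviv [13]. Note that $\Phi'(t)=t\,\vartheta'(t-\lambda)$ has the sign of $t$.

We may assume $c=\mathcal C(K)>0$. The minimizer of $B(K,\cdot)$ then equals $s_{t^*}$ for some real $t^*$. There are four cases.

- If $0\le t^*\le c$, take $t=t^*$. The right side of (8) is at most $\Phi(c)-c\le\log\eta(c-\lambda)$.
- If $t^*>c$, take $t=c$. Convexity gives $\log B(K,s_c)\le-cs_c$, and the same bound follows.
- If $-c\le t^*<0$, take $t=t^*$. The right side is at most $\Phi(-c)-c\le\log\eta(-c-\lambda)-c$.
- If $t^*<-c$, take $t=-c$. Convexity gives $\log B(K,s_{-c})\le-c(1-s_{-c})$, and the bound of the third case follows.

Finally,
$$\log\eta(-c-\lambda)-\log\eta(c-\lambda)=\int_{-c}^c\vartheta(t-\lambda)\,dt\le\int_{-c}^c\vartheta(t)\,dt=c.$$
Thus $H(Y|U)\le\pi\eta(c-\lambda)$ in all cases. ∎

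### B.3 Proof of Lemma 3.2

*Proof of (i).* The ratio
$$\frac{g_s''(m)}{d''(m)}=\frac{s(1-s)}{\bar\pi^s\pi^{1-s}}\,m^{-s}(1-m)^{s-1}\tag{9}$$
is convex in $m$. By Taylor's formula, $f(s,m)=g_s(m)/d(m)$ extends continuously to $[0,1]\times(0,1)$, with $f(s,\pi)=s(1-s)/(\pi\bar\pi)$. In particular, $\kappa=\inf_m\max_sf\le1/(4\pi\bar\pi)$.

The function $f$ is concave in $s$. We show that it is quasi-convex in $m$. (Tang and Chen [14] use a ratio of second derivatives in a similar way to bound cardinalities.)

Suppose that $z_1<z_2<z_3$ and $\max\{f(s,z_1),f(s,z_3)\}<\nu<f(s,z_2)$. By continuity we may assume that no $z_i$ equals $\pi$. We treat $z_2>\pi$, the other case being its mirror image. The function $F=g_s-\nu d$ has $F(\pi)=F'(\pi)=0$, and its signs at $z_1,z_2,z_3$ are $-,+,-$.

If $z_1<\pi$, put $y_1=\pi$. Otherwise let $y_1$ minimize $F$ on $[\pi,z_2]$. In both cases $F(y_1)\le0$, $F'(y_1)=0$, and $F''<0$ somewhere to the left of $y_1$. Let $y_2$ maximize $F$ on $[y_1,z_3]$. It is an interior point, so $F'(y_2)=0$.

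Taylor's formula at $y_1$ and $y_2$ shows that $F''>0$ somewhere in $(y_1,y_2)$ and $F''<0$ somewhere in $(y_2,z_3)$. But $\{F''<0\}$ is a sublevel set of the convex function (9), hence an interval. This is a contradiction.

By Fact A.1, some $s$ satisfies $g_s\ge\kappa d$ on $(0,1)$. Taking expectations and using (1) proves (i).

*Proof of (ii).* Define $\psi$ on $[0,\log2]$ by $\psi(h(m))=\sqrt{m(1-m)}$. Then
$$\psi'(h_t)=\frac{\sinh(t/2)}t,\qquad(\log\psi)'(h_t)=\frac{\sinh t}t.$$
Since $h_t$ decreases in $t$, $\psi$ is concave. Jensen's inequality gives $B(K,\frac12)\le\psi(H(Y|U))/\psi(H(Y))$. For equal priors, this step is the known extremality of the binary symmetric channel [15]. By (7),
$$\mathcal C(K)\ge\int_{H(Y|U)}^{H(Y)}\Big(\frac1{2y}+\omega\Big)dy=S\big(I_K(U;Y)\big).\qquad∎$$

### B.4 Proof of Lemma 3.3

Write $I=I_Z(c)$, $S=S(I)$ and $\ell=\int_{-\lambda}^{c-\lambda}\vartheta$. Then $I=H(Y)(1-e^{-\ell})$, $q=H(Y)\vartheta(-\lambda)$, and
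$$S=\int_{-\lambda}^{c-\lambda}\Big(\frac\vartheta2+\omega\pi\sigma\Big)=\int_{-\lambda}^{c-\lambda}\vartheta\,\Big(\frac12+\omega\pi\eta\Big).\tag{10}$$

*Case $c\le2\lambda$.* Put $k_0=\frac12$ if $\lambda\ge1$, and $k_0=1-2\omega<\frac12$ if $\lambda<1$.

We first check that $S\ge(1-k_0)\ell$. For $\lambda\ge1$ this is clear from (10). For $\lambda<1$ it follows from (10) because, for $\tau\le\lambda$,
$$\pi\eta(\tau)\ge\pi\eta(\lambda)=e^{-\lambda}h_\lambda\ge e^{-1}h_1>0.21>2-\frac1{2\omega}.$$

Let $\tau_0=c/2-\lambda\le0$ be the midpoint of the range of integration. By B.1(a), $\vartheta(\tau_0+y)+\vartheta(\tau_0-y)$ is nondecreasing in $y\ge0$, so $\ell\ge c\,\vartheta(\tau_0)$. By B.1(b), the mean of $k$ over $[-\lambda,\tau_0]$ is at least its mean over $[-\lambda,0]$, which is at least $k_0$. Therefore
$$\frac1{\vartheta(-\lambda)}\ge\frac1{\vartheta(\tau_0)}+\frac{k_0c}2\ge\frac c\ell+\frac{k_0c}2.$$
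With $\phi(x)=(1-e^{-x})/x$ and $y=k_0\ell$, this reads $I/(qc)\ge(1+y/2)\phi(\ell)$.

The function $\phi(x)=\int_0^1e^{-xz}dz$ is decreasing and log-convex. Since $y\le\ell-y$,
$$\frac{\phi(\ell-y)}{\phi(\ell)}\le\frac{\phi(y)}{\phi(2y)}=1+\tanh\frac y2\le1+\frac y2.$$
Hence $I/(qc)\ge\phi(\ell-y)\ge\phi(S)$. If $S<q\kappa c$, it follows that $I/(qc)\ge\phi(q\kappa c)$, which is the first alternative.

*Case $c\ge2\lambda$.* We prove the second alternative. By Lemma 3.2,
$$q\kappa\le\frac{\log(1/\bar\pi)}{4\pi}=\frac14+\pi\delta(\pi),\qquad\delta(\pi)=\sum_{j\ge2}\frac{\pi^{j-2}}{4j}.$$
The function $\delta$ is convex and increasing, with $\delta(0)=\frac18$ and $\delta(\frac12)=\omega\log2$. It suffices to show that the integrand of (10) is at least $\frac14+\pi\delta(\pi)$, on average over $[-\lambda,\lambda]$ and pointwise on $[0,\infty)$.

On $[-\lambda,\lambda]$, the mean of $\vartheta$ is $\frac12$. By (7), the mean of $\sigma$ is
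$$h(\pi)\frac{\sinh\lambda}\lambda\ge\frac12+\omega h(\pi)\ge\frac12+2\omega\pi\log2.$$
The required inequality $\omega(\frac12+2\omega\pi\log2)\ge\delta(\pi)$ holds at $\pi=0$, and with equality at $\pi=\frac12$. By convexity it holds in between.

For $\tau\ge0$, the formula $\sigma(\tau)=\int_0^1(1+ye^\tau)^{-1}dy$ gives $0\le\log2-\sigma(\tau)\le\min\{\tau/4,\log2\}$. The function $\vartheta-\frac12$ is concave and increasing on $[0,\infty)$ and vanishes at $0$. Moreover,
$$\vartheta(4\log2)\ge\frac{\log17}{1+\log17}>\log2=\frac12+\omega\log2.$$
Thus $\vartheta-\frac12\ge\omega\min\{\tau/4,\log2\}\ge2\pi\omega(\log2-\sigma)$. This rearranges to
$$\frac\vartheta2+\omega\pi\sigma\ge\frac14+\pi\omega\log2\ge\frac14+\pi\delta(\pi).\qquad∎$$

### B.5 Proof of Lemma 3.5

For a law $w\ne P_X$ on $\{0,1,2\}$, put $m(w)=\sum_xw_x\xi(x)$. By averaging over $w=P_{X|U=u}$, it suffices to bound the upper limit of $NG(m(w))/\mathrm D(w\|P_X)$ along any sequence $w=w^{(N)}$. Passing to a subsequence, assume $w\to w^*$.

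If $w_1^*+w_2^*>0$, then $\mathrm D(w\|P_X)/N\to w_1^*b_1+w_2^*b_2$. Convexity and $G(\pi)=0$ give $\lim G(m(w))\le w_1^*G(z_1)+w_2^*G(z_2)$. The limit of the ratio is thus at most $\max_iG(z_i)/b_i$.

Now let $w_1^*=w_2^*=0$. We have $G(m(w))=O\big(\sum_{i=1,2}(w_i-p_i)^2\big)$ and $\mathrm D(w\|P_X)\ge D_1+D_2$, where $D_i=w_i\log(w_i/p_i)-w_i+p_i$. For large $N$:

- if $w_i\le N^{-2}$, Taylor's formula gives $D_i\ge N^2(w_i-p_i)^2/2$;
- if $w_i>N^{-2}$, then $D_i\ge Nb_iw_i/2\ge Nb_i(w_i-p_i)^2/(2w_i)$.

Since $w_i\to0$, the ratio tends to $0$. ∎

### B.6 Proof of Corollary 3.7

Let $\pi=\frac12$. Lemma 3.2 gives $\kappa\le1$. The function $\psi$ of B.3 is concave with $\psi'(\log2)=\frac12$, so $g_{1/2}(m)=1-2\psi(h(m))\ge\log2-h(m)=d(m)$. Hence $\kappa=1$.

Let $\pi\to0$. Then $q\sim\pi$, and $\kappa\le\chi(1)/d(1)=1/(\pi\log\frac1\pi)$. For the reverse bound, fix $s\in(0,1)$ and $\rho>1$.

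If $r_1\ge\rho r_0$, then $d\le\pi r_1\log\frac1\pi$ and $g_s\ge r_1(1-s-\rho^{-s})$. Otherwise $r_0,r_1\le2\rho$, so $g_{1/2}\ge(r_1-r_0)^2/(16\rho)$, while $d\le\pi(r_1-r_0)^2$ by Fact A.2. Hence $\liminf\kappa\pi\log\frac1\pi\ge1-s-\rho^{-s}$. Let $\rho\to\infty$ and then $s\to0$. ∎

### B.7 Proof of Lemma 4.1

The concave function $J$ has a supporting line at $R$. Its slope is positive because $J(R)<J(H(V))$, and this gives (6). Since $I(X;Y|U)=I(X;Y)-I(U;Y)$, the claims about the rate and about $\mathcal L$ follow.

(i) Keep $P_U$ and $m_u$ at their values for $K_{\rm IB}$. Every encoder $K$ with the same outputs satisfies
$$\mathcal L(K)\le\sum_{x,u}P_X(x)K(u|x)\Big[\log\frac{K(u|x)}{P_U(u)}+\beta \mathrm D(\xi(x)\|m_u)\Big],$$
with equality at $K_{\rm IB}$. So $K_{\rm IB}$ minimizes the right side, whose unique minimizer has the stated form.

(ii) Let $f=(Q_1-Q_0)/Q$ and $\Delta=\mathbb E_Qf^2$. Then $\mathbb E_Qf=0$, $\mathbb E_{Q_1}f=(1-m_u)\Delta$ and $\mathbb E_{Q_0}f=-m_u\Delta$.

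For small $t$, split $u$ into two outputs with conditional probabilities $\frac12(1\pm tf(x))$. Up to $O(t^4)$, this adds $P_U(u)\,t^2\Delta/2$ to $I(U;X)$ and $P_U(u)\,t^2m_u(1-m_u)\Delta^2/2$ to $I(U;Y)$. Since $\mathcal L$ cannot decrease, $\beta m_u(1-m_u)\Delta\le1$. ∎

### B.8 Proof of Lemma 4.2

We compare $K_{\rm IB}$ with a standard square-root quantizer of the posterior. Put $\xi=\xi(X)$, $\zeta=\min\{\xi,1-\xi\}$, $W=\sqrt{\beta\zeta}$ and $U'=(\mathbf 1\{\xi>\frac12\},\lfloor W\rfloor)$.

On a cell of $U'$ with $\lfloor W\rfloor=j$, let $\mu\le\frac12$ be the mean of $\zeta$. The variance of $\zeta$ there is at most
$$\big((j+1)^2/\beta-\mu\big)\big(\mu-j^2/\beta\big)\le\mu/\beta.$$
Fact A.2 gives $I(X;Y|U')\le2/\beta$. Hence $R\le\mathcal L(K_{\rm IB})\le\log2+H(\lfloor W\rfloor)+2$. Applying Fact A.3 to $\lfloor W\rfloor-\lfloor w\rfloor$, we obtain
$$\mathbb E|W-w|\ge\tfrac14e^{R-3}-2\qquad\text{for every real }w.\tag{11}$$

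We have $\mathbb E\sqrt{\xi(1-\xi)}=\sqrt{\pi\bar\pi}\,Z$ and $\zeta\le2\xi(1-\xi)$, so $(\mathbb EW)^2\le2bZ^2$.

Next, $\sqrt\xi$ is the Euclidean norm of $(\xi,\sqrt{\xi(1-\xi)})$. Jensen's inequality gives $(\mathbb E\sqrt\xi)^2\ge\pi^2+\pi\bar\pi Z^2$, that is, $\operatorname{Var}\sqrt\xi\le\pi\bar\pi(1-Z^2)$. The same bound holds for $\sqrt{1-\xi}$. The variance of the minimum of two variables is at most the sum of their variances, so $\operatorname{Var}W\le2b(1-Z^2)$.

Taking $w=0$ and $w=\mathbb EW$ in (11) gives, for $R\ge10$,
$$b\min\{Z^2,1-Z^2\}\ge\tfrac12\big(\tfrac14e^{R-3}-2\big)^2\ge e^{2R-10}.\qquad∎$$

### B.9 Proof of Lemma 4.3

Write $C=C_X$. Convexity of $\log B_X$ gives $B_X(1-a)\le e^{-aC/\alpha}$ for $0\le a\le\alpha$. In particular, $e^{-2C}\le Z^2\le e^{-C/\alpha}$, and Lemma 4.2 yields
$$b\ge\varepsilon^{-7}e^{C/\alpha},\qquad b\ge\frac{\varepsilon^{-7}}{2C}.\tag{12}$$

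For an output $u$ we have $r_y=P_{U|y}(u)/P_U(u)$ and $\varepsilon_u=1/(br_0r_1)$. Put $A_u(a)=\sum_xQ_1(x)^aQ_0(x)^{1-a}$. Then
$$B(K_{\rm IB},1-a)=\sum_uP_U(u)\,r_1^ar_0^{1-a},\qquad B_X(1-a)=\sum_uP_U(u)\,r_1^ar_0^{1-a}A_u(a).\tag{13}$$
By Fact A.2 and Lemma 4.1(ii),
$$1-A_u(a)\le\sum_x\big(\sqrt{Q_1(x)}-\sqrt{Q_0(x)}\big)^2\le\varepsilon_u.\tag{14}$$

*Case $C\le1$.* Let $r_-\le1\le r_+$ be the smaller and the larger of $r_0,r_1$. Then $r_1^ar_0^{1-a}\le r_-^{1/4}r_+^{3/4}$.

If $r_-\ge\frac14$, (14) gives $r_1^ar_0^{1-a}(1-A_u(a))\le3/b$. If $r_-<\frac14$, we use $1-A_u(a)\le\min\{1,\varepsilon_u\}\le\varepsilon_u^{1/4}$ and get
$$r_1^ar_0^{1-a}(1-A_u(a))\le b^{-1/4}r_+^{1/2}\le4b^{-1/4}(\sqrt{r_1}-\sqrt{r_0})^2.$$
The mean of $(\sqrt{r_1}-\sqrt{r_0})^2$ is at most $2(1-Z)\le2C$. By (12) and (13),
$$B(K_{\rm IB},1-a)-B_X(1-a)\le(6\varepsilon^7+8\varepsilon^{7/4})\,C\le\varepsilon C.$$
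This suffices, since $e^{-aC/\alpha}\ge1/e$.

*Case $C>1$.* We split the first sum in (13) into three parts.

1. Outputs with $\varepsilon_u\le\varepsilon$. By (13) and (14), they contribute at most $B_X(1-a)/(1-\varepsilon)\le(1+2\varepsilon)e^{-aC/\alpha}$.

2. Outputs with $\varepsilon_u>\varepsilon$ and $r_0\ge1$. Here $r_1/r_0\le r_0r_1\le\varepsilon^6e^{-C/\alpha}$. Each term equals $P_{U|0}(u)(r_1/r_0)^a$, so together they contribute at most $\varepsilon e^{-aC/\alpha}$.

3. The set $\mathcal H$ of outputs with $\varepsilon_u>\varepsilon$ and $r_1>1$. Here $r_1/r_0\ge b\varepsilon_u$ and $1-m_u\le r_0\le1/(b\varepsilon_u)$. In particular, $2(1-m_u)(1+\varepsilon_u)\le\frac12$.

To bound the third part, fix $u\in\mathcal H$. Lemma 4.1(ii) gives $\mathbb E_{Q_0}[Q_0/Q]\le1+\varepsilon_u$. By Markov's inequality, $Q_0\le2(1+\varepsilon_u)Q$ on a set of $Q_0$-probability at least $\frac12$. On that set,
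$$Q_1\ge Q-(1-m_u)Q_0\ge\frac Q2\ge\frac{Q_0}{4(1+\varepsilon_u)}\ge\frac{\varepsilon}{5\varepsilon_u}Q_0.$$
Hence $A_u(\alpha)\ge\frac12\big(\varepsilon/(5\varepsilon_u)\big)^\alpha$. Now use the second identity of (13) with $\alpha$ in place of $a$:
$$e^{-C}\ge\frac12\Big(\frac{b\varepsilon}5\Big)^{\alpha}P_{U|0}(\mathcal H).$$
By (12), $P_{U|0}(\mathcal H)\le10\,\varepsilon^{6\alpha}e^{-2C}$.

The range of $a$ gives $1-a\le\frac23$ and $\alpha(1-a)\ge\frac3{16}$. By Hölder's inequality, $\mathcal H$ contributes at most $P_{U|0}(\mathcal H)^{1-a}\le5\varepsilon e^{-2(1-a)C}$. Adding the three parts proves the lemma. ∎

### B.10 Proof of Example 4.5

Constants below may depend on $\pi,R,t,n$, but not on $N$ or $s$. The letter $c$ denotes a positive constant.

*The optimal exponent.* The deterministic encoder that merges $1,\dots,n$ has rate tending to $H(Y)<R$. It satisfies
$$B(K,s)=O\big(e^{-(1-s)N}+e^{-(t+s)N}+e^{-sN^2}\big).$$
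Taking $s=\frac{1-t}2+\frac1N$ gives $C_X\ge C(R)\ge\frac{1+t}2N-O(1)$. On the other hand,
$$B_X(s)\ge c\max\big\{e^{-(1-s)N},\ N^{-3}e^{-(t+s)N}\big\}.\tag{15}$$
Together these bounds force $s_X\to\frac{1-t}2$.

*The multiplier.* All likelihood ratios are distinct, so $H(V)=H(X)\to H(Y)+\bar\pi\log n>R$, and Lemma 4.1 applies. The numbers $\sqrt{\xi(x)}$ for $x\ne*$ are at least $ce^{-N/2}$ apart, and $P_X(*)\to0$. By Fact A.2,
$$I(X;Y)-J(R)=\mathbb E\,\mathrm D(\xi(X)\|m_U)\ge\mathbb E\big(\sqrt{\xi(X)}-\sqrt{m_U}\big)^2.$$
Suppose this were $o(e^{-N})$ along a subsequence. Rounding $\sqrt{m_U}$ to the nearest of those numbers would then recover $X$ with vanishing error. Fano's inequality would give $I(U;X)=H(X)-o(1)>R$, which is impossible. Hence $I(X;Y)-J(R)\ge ce^{-N}$. Taking $R'=H(X)$ in (6) gives $\beta=O(e^N)$.

*The IB does not separate $*$ from $\top$.* By Lemma 4.1(i), as a function of $u$,
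$$\frac{K_{\rm IB}(u|*)}{K_{\rm IB}(u|\top)}\ \propto\ \exp\Big(\beta\big(\xi(*)-\xi(\top)\big)\log\frac{m_u}{1-m_u}\Big).$$
We have $|\xi(*)-\xi(\top)|=O(N^{-3}e^{-N})$. Since $m_u$ is an average of the values $\xi(x)$, the logarithm is $O(N^2)$ in absolute value. The exponent is therefore $O(1/N)$, uniformly in $u$. Both rows sum to one, so $K_{\rm IB}(u|*)\ge\frac12K_{\rm IB}(u|\top)$ for all $u$ once $N$ is large. Consequently,
$$B(K_{\rm IB},s)\ge\sum_u\big(P_{X|0}(*)K_{\rm IB}(u|*)\big)^s\big(P_{X|1}(\top)K_{\rm IB}(u|\top)\big)^{1-s}\ge\tfrac12N^{-3}e^{-s(1+t)N}.$$
By (15), also $B(K_{\rm IB},s)\ge ce^{-(1-s)N}$. Since $\min\{s(1+t),1-s\}\le\frac{1+t}{2+t}$ for all $s$,
$$\mathcal C(K_{\rm IB})\le\frac{1+t}{2+t}N+O(\log N).$$
Dividing by the lower bound on $C(R)$ completes the proof. ∎
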